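# Infinitely many steady vortex patches of equal area: a universal spiral at nondegenerate pinches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steady vortex patches in a bounded planar domain, that is, critical points of the kinetic energy among the rearrangements of a vorticity with two values $\alpha>\beta\ge0$. A patch is pinched if its boundary has a single cross-shaped singularity. Near a pinched patch satisfying a linear nondegeneracy condition, we prove that the steady patches form one curve. This curve winds infinitely often in the plane of area and stream level, at a rate independent of the domain and of $\alpha,\beta$. Hence infinitely many patches with analytic boundary have exactly the area of the pinched one, and they have infinitely many different energies. At low contrast, a nondegenerate pinched patch arises from every nondegenerate saddle of the torsion function that is the only critical point on its level. For generic domains at low contrast, we also show that all steady patches lie on one curve, and that the rearrangement algorithm converges for every area and every initial set. At arbitrary contrast, including $\beta=0$, we construct a nondegenerate pinched patch in an explicit analytic dumbbell.

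*Keywords:* Steady vortices, Rearrangement, Unstable free boundary, Multiplicity, Thresholding algorithm

*MSC:* 35R35, 76B47, 49Q10, 65K10

## 1. Introduction

Optimizing an elliptic energy over a class of rearrangements is a standard way to produce equilibria, both in optimal design and in fluid mechanics. Existence is usually the easy part. It is harder to say how many equilibria there are, and whether a given iteration finds one. We consider these two questions for the Dirichlet Laplacian in the plane.

Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain, let $\alpha>\beta\ge0$, and call $\epsilon=\alpha-\beta$ the contrast. For $D\subset\Omega$, let $u_D$ solve
$$-\Delta u_D=\alpha\chi_D+\beta\chi_{D^c}\ \text{ in }\Omega,\qquad u_D=0\ \text{ on }\partial\Omega. \tag{1.1}$$
Given $0<A<|\Omega|$, consider
$$\max_{|D|=A}\Psi(D),\qquad \Psi(D)=\int_\Omega|\nabla u_D|^2dx. \tag{1.2}$$
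The first order condition is that $D=\{u_D>t\}$ for some $t>0$. We call every nonempty set with this property a *steady patch*. The function $u_D$ is then the stream function of a steady ideal flow with kinetic energy $\Psi(D)/2$. This construction is due to Turkington [2] and Burton [3], and Burton found several configurations of equal area in dumbbells.

Mohammadi [1] asked for the configurations in a general domain. At low contrast he related them to the superlevel sets of the torsion function $\phi_0$, which solves (1.1) with right-hand side $\beta$. At high contrast he computed them with the rearrangement algorithm
$$D_{n+1}=\{u_{D_n}>t_n\},\qquad |D_{n+1}|=A, \tag{1.3}$$
and found three in a dumbbell.

The convergence argument in [1] passes to a subsequence. Convergence of the whole sequence was later proved in one dimension [4] and for large $A$ [5]. On the two-dimensional torus it was proved near local optimizers, by a Łojasiewicz inequality [6]. For $\beta=0$, Cao, Wang and Wang [7], building on [8], showed that maximizers in Jordan domains have analytic boundaries, and that a convex domain has finitely many maximizers of each area. All these results concern patches on whose boundary $\nabla u_D\neq0$.

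That condition fails when two components of a patch merge. The resulting cross singularity was constructed by Andersson and Weiss [9]. It is unstable [10], and its local asymptotics are given in [11]; see [12] for rotating patches with corners. These works describe a singular solution, rather than the set of solutions around it. Luzzatto-Fegiz and Williamson [13] computed families of uniform vortices approaching singular shapes. They observed spirals in the bifurcation diagrams and suggested that these are universal. Related oscillations occur in radial supercritical problems [14] and for Stokes waves [15, 16]. We know of no earlier proof for vortex patches.

Our main result, Theorem 3.3, establishes such a spiral for patches in a bounded domain and gives its rate. Suppose that a pinched patch of area $A_*$ and level $t_*$ is nondegenerate in the sense of Definition 2.1. Then the nearby steady patches are parametrized by the value $s$ of $u_D-t$ at its saddle, and
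$$t_*-t(s)+i\big(A(s)-A_*\big)=s\,\exp\Big((2i+o(1))\sqrt{\log(1/|s|)}\Big)\qquad(s\to0). \tag{1.4}$$
Thus a single rearrangement class contains infinitely many steady patches with analytic boundary. Their energies take infinitely many values, so the Łojasiewicz inequality fails at the pinched patch.

We verify the hypothesis in both regimes of [1]. At low contrast, it holds near every nondegenerate saddle of $\phi_0$ that is the only critical point on its level (Theorem 4.1). If $\phi_0$ is a Morse function with distinct critical values, then at low contrast all steady patches lie on one curve, and (1.3) converges for every area and every initial set (Theorem 4.2). At arbitrary contrast, the hypothesis holds in Neumann's ovals with a narrow waist (Theorem 5.1). It also holds for every pinched patch once the wall is moved to a streamline close to the patch (Theorem 5.2).

## 2. Preliminaries

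We identify $\mathbb R^2$ with $\mathbb C$ and write $\partial=\partial_1-i\partial_2$. The letter $G$ denotes the Green operator of $\Omega$ and its kernel, and $G_0\mu=G\mu-(G\mu)(0)$. In terms of $v=u_D-t$, steady patches correspond to solutions of
$$-\Delta v=\beta+\epsilon\chi_{\{v>0\}}\ \text{ in }\Omega,\qquad v=-t\ \text{ on }\partial\Omega, \tag{2.1}$$
where the constant $t>0$ is unknown. In (2.1) we also allow $\epsilon=0$ and empty patches. Solutions lie in $W^{2,p}$ for all $p<\infty$, and we compare them in $C^1(\bar\Omega)$.

Let $H(v)$ be the set of measurable $h$ with $\chi_{\{v>0\}}\le h\le\chi_{\{v\ge0\}}$. If $-\Delta v=\beta+\epsilon h$ with $h\in H(v)$, then $v$ satisfies the equation in (2.1), because $\Delta v=0$ a.e. on $\{v=0\}$. In particular, limits of solutions are solutions as long as $t$ stays away from zero.

Put $\Gamma_v=\{v=0\}$. On the part of $\Gamma_v$ where $\nabla v\ne0$, let $\sigma_v=d\ell/|\nabla v|$, where $d\ell$ is arclength.

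**Definition 2.1.** A solution $v$ is *regular* if $\nabla v\neq0$ on $\Gamma_v$. It is *pinched at $x_*$* if $x_*$ is its only critical point on $\Gamma_v$ and $|v(x)|/|x-x_*|^2$ is unbounded near $x_*$.

A *Jacobi field* of $v$ is a function $w$ that is constant on $\partial\Omega$ and, away from the pinch if there is one, is continuous on $\bar\Omega$ and satisfies
$$-\Delta w=\epsilon\,w\,\sigma_v$$
in the sense of distributions. A pinched solution is *nondegenerate* if no nonzero Jacobi field is $O(|x-x_*|^{1/2})$.

We use four standard facts.

* If a compactly supported measure satisfies
$$|\mu|(B_\rho(x))\le M\rho^\gamma\quad\text{for all discs},\qquad 0<\gamma<1, \tag{2.2}$$
then its logarithmic potential has $C^\gamma$ seminorm at most $C_\gamma M$. So bounded families whose Laplacians satisfy (2.2) locally are precompact for locally uniform convergence.
* If $u=Gf$ with $0\le f\in L^\infty$ and $t>0$, then
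$$\int_{\{u=t\}}G(x,y)|\nabla u(y)|\,d\ell(y)\le t. \tag{2.3}$$
Indeed, $\min(u,t)$ is the Green potential of a measure that dominates $|\nabla u|\,d\ell$.
* If $\Delta v$ is a bounded function of $v$, the level curves of $v$ are analytic where $\nabla v\ne0$; see [17] and [7, Lemma 2.2].
* A set-valued self-map of a nonempty compact convex subset of a locally convex space has a fixed point if it has closed graph and nonempty convex values [19].

**Lemma 2.1.** *Let $B$ be a disc of radius $\rho$, let $v\in C^1(\bar B)$, and suppose $\mathbf e\cdot\nabla v\ge m>0$ on $B$ for a unit vector $\mathbf e$.*

*i) If $\mu=w\sigma_v$, or $\mu=(h-\chi_{\{v>0\}})dx$ with $h\in H(v+w)$, then $|\mu|(B)\le4\rho m^{-1}\sup_B|w|$.*

*ii) Let $v_n\to v$ in $C^1(\bar B)$, $W_n\to W$ in $C(\bar B)$, $M_n\downarrow0$ and $h_n\in H(v_n+M_nW_n)$. Then $W_n\sigma_{v_n}$ and $M_n^{-1}(h_n-\chi_{\{v_n>0\}})dx$ converge weakly to $W\sigma_v$ in $B$.*

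*Proof.* Integrate first along lines parallel to $\mathbf e$. If $y$ is the transverse coordinate, then $\sigma_v=dy/(\mathbf e\cdot\nabla v)$. On each line, $h-\chi_{\{v>0\}}$ vanishes outside an interval of length $2\sup|w|/m$. This gives i). In ii), consider a line meeting $\Gamma_v$ at $x\in B$. By the mean value theorem, $h_n-\chi_{\{v_n>0\}}$ concentrates at $x$ and has integral $M_n\big(W(x)/(\mathbf e\cdot\nabla v(x))+o(1)\big)$ along the line. Dominated convergence completes the proof. ∎

The next lemma follows the harmonic quadratic part of a solution from one scale to the next. This idea comes from [11]. We need a version that is uniform in the critical value.

**Lemma 2.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $v$ satisfy the equation in (2.1) in $B_R$, with $\nabla v(0)=0$ and $v(0)=s$. Suppose that, for some $a_0\in\mathbb C$,*
$$\epsilon\le\delta,\qquad\big|\partial v-2a_0z+\tfrac\beta2\bar z\big|\le\delta R\ \text{ in }B_R. \tag{2.4}$$
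*Put $\lambda=\big||a_0|-\beta/4\big|$ and, integrating with respect to area,*
$$a(r)=a_0+\frac\epsilon{4\pi}\int_{\{r<|\zeta|<R,\ v>0\}}\zeta^{-2}.$$

*i) For $|z|\le r<R$,*
$$\big|\partial v-2a(r)z+\tfrac\beta2\bar z\big|\le C_0\delta r,\qquad\big|v-s-\operatorname{Re}(a(r)z^2)+\tfrac\beta4|z|^2\big|\le C_0\delta r^2. \tag{2.5}$$

*ii) Assume either $|a_0|>\beta/4$ and $\delta\le c_0\lambda$ (the saddle case), or $|a_0|<\beta/4$ and $\delta\log(2\beta/\lambda)\le c_0\lambda$. Then for $0<|x|\le R/2$ there is a unit vector $\mathbf e$ with $\mathbf e\cdot\nabla v\ge\lambda|x|/2$ on $B_{|x|/2}(x)$. Moreover $|v-s|\le C(\lambda,\beta)|\nabla v|^2$ in $B_{R/2}$.*

*iii) In the saddle case with $s=0$ and $\epsilon>0$, the function $v$ changes sign on every circle $|z|=r<R$, and $|a(r)|\sim\frac\epsilon{2\pi}\log\frac1r$ as $r\to0$.*

*Proof.* i) Let $N$ be the logarithmic potential of $D=\{v>0\}\cap B_R$. The function $\partial v-2a_0z+\frac\beta2\bar z-\epsilon\,\partial N$ is holomorphic and bounded by $C\delta R$. By Schwarz's lemma it differs from its value at $0$ by at most $C\delta|z|$. Splitting the next integral at $|\zeta|=2|z|$ gives
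$$\partial N(z)-\partial N(0)=\frac1{2\pi}\int_D\frac z{\zeta(\zeta-z)}=\frac z{2\pi}\int_{D\setminus B_{|z|}}\zeta^{-2}+O(|z|).$$
This proves the first estimate for $|z|=r$. It extends to $|z|\le r$ because $|ra'(r)|\le\epsilon/2$. The second estimate follows by integration.

ii) Put $\lambda(r)=\big||a(r)|-\beta/4\big|$. We first show that $\lambda(r)\ge3\lambda/4$.

In the saddle case write $a(r)=|a|e^{i\varphi}$. Then
$$-r\frac{d|a|}{dr}=\frac\epsilon{4\pi}I(r),\qquad I(r)=\int_{\{\theta:\,v(re^{i\theta})>0\}}\cos(2\theta+\varphi)\,d\theta. \tag{2.6}$$
By (2.5), $v/(|a|r^2)$ differs on the circle from $\cos(2\theta+\varphi)-b$ by at most $\eta$, where
$$b=(\beta/4-s/r^2)/|a|,\qquad\eta=C_0\delta/|a|.$$
The number $\eta$ is small as long as $|a|\ge|a_0|/2$. If $b\ge\eta$, the cosine is positive where $v>0$. If $b\le-\eta$, it is nonpositive where $v\le0$. In both situations $I\ge0$. If $|b|<\eta$, then $I\ge2-4\pi\eta\ge1$. Hence $|a(r)|\ge|a_0|$ for all $r$.

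In the other case, as long as $|a(r)-a_0|\le\lambda/4$, we have $s-\beta r^2\le v\le s-\lambda r^2/2$ on the circle. So $a'(r)=0$ unless $s/\beta\le r^2\le2s/\lambda$. The total change of $a$ is therefore at most $\frac\epsilon4\log(2\beta/\lambda)<\lambda/4$.

Now take $r=3|x|/2$, let $Q$ be the Hessian of $\operatorname{Re}(a(r)z^2)-\frac\beta4|z|^2$, and put $\mathbf e=Q^{-1}x/|Q^{-1}x|$. On $B_{|x|/2}(x)$,
$$\mathbf e\cdot Qz=\frac{x\cdot z}{|Q^{-1}x|}\ge\lambda(r)|x|.$$
Thus $\mathbf e\cdot\nabla v\ge\frac23\lambda(r)|x|$ by (2.5). Since also $|v(x)-s|\le C(\lambda(r)+\beta)|x|^2$, part ii) follows.

iii) Here $b\ge0$ and $b+\eta\le(\beta/4+C_0\delta)/|a_0|<1$. So $v$ changes sign on each circle, and $I$ has a positive lower bound. By (2.6), $|a(r)|\to\infty$. Then $b,\eta\to0$ and $I\to2$, which gives the asymptotics. ∎

Let $v$ be pinched at $0$. Then (2.4) holds with $a_0=0$ for some $R,\delta$, and $a(r)$ is unbounded by (2.5). The first estimate in (2.5) now shows that (2.4) holds on small discs with a fixed $\delta$ and arbitrarily large $|a_0|$. So iii) applies, and for $|z|\le r$,
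$$\partial v=2a(r)z+O(r),\qquad v=\operatorname{Re}(a(r)z^2)+O(r^2),\qquad|a(r)|\sim\frac\epsilon{2\pi}\log\frac1r. \tag{2.7}$$

## 3. Patches Near a Pinch

We study (2.1) near a pair $(\epsilon_*,v_*)$ of one of two kinds.

**(a)** $\epsilon_*>0$, and $v_*$ is pinched at $0$ and nondegenerate. Here we keep $\epsilon=\epsilon_*$ fixed.

**(b)** $\epsilon_*=0$, $\beta>0$ and $v_*=\phi_0-\phi_0(0)$, where $0$ is a nondegenerate critical point of $\phi_0$ and the only one on its level. Here $\epsilon\ge0$ is small.

In case (b), a Jacobi field of $v_*$ means a function that is harmonic off $0$ and constant on $\partial\Omega$. Again, no nonzero one is $O(|x|^{1/2})$.

Lemma 2.2 ii) applies to $v_*$ with $\delta/\lambda$ as small as we wish. In case (b) this follows from Taylor's formula. The field $\nabla v_*$ has index $\pm1$ at $0$, so a nearby solution $v$ has a critical point $x_v$ near $0$. Condition (2.4) persists on $B_{R/2}(x_v)$ with $3\delta$ in place of $\delta$. Hence $x_v$ is the only critical point in a fixed disc about $0$. The critical value
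$$s(v)=v(x_v)$$
is continuous in $v$, and $v$ is regular when $s(v)\neq0$.

The ratio $\epsilon/\lambda$ can be made arbitrarily small. Lemmas 2.1 and 2.2 therefore give, for each $\eta>0$, a radius $R_\eta$ such that
$$\epsilon|\mu|(B_\rho(x))\le\frac{\eta\rho}{|x-x_v|}\sup_{B_\rho(x)}|w|\qquad\text{for }2\rho\le|x-x_v|\le R_\eta \tag{3.1}$$
whenever $(\epsilon,v)$ is close enough to $(\epsilon_*,v_*)$. Here $\mu$ is either measure of Lemma 2.1 i).

Let $(\epsilon_n,v_n)\to(\epsilon_*,v_*)$ be solutions, and put $x_n=x_{v_n}$. We call $w_n\not\equiv0$ a *sequence of variations* in either of two situations: each $w_n$ is a Jacobi field of $v_n$, or $w_n=v_n'-v_n$, where $v_n'\to v_*$ are solutions with contrast $\epsilon_n$. Lemma 2.1 and (2.2) give the following compactness statement.

**(C)** Suppose $w_n/M_n$ is locally bounded on $\bar\Omega\setminus\{0\}$, with $M_n\to0$ in the case of differences. Then a subsequence converges locally uniformly to a Jacobi field of $v_*$. The convergence is smooth near $\partial\Omega$, where the functions are harmonic.

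**Lemma 3.1.** *Fix $\kappa\in\{0,\frac12\}$ and put $\omega(y)=\max(|y|^{1/2},|y|^{-\kappa})$. Let $w_n$ be a sequence of variations, let $r_n\to0$, and suppose that*
$$N_n=\sup_y\frac{|w_n(x_n+r_ny)|}{\omega(y)}<\infty.$$

*i) A subsequence of $w_n(x_n+r_ny)/N_n$ converges locally uniformly in $\mathbb R^2\setminus\{0\}$ to a function $b+c\log|y|$. The Laplacians tend to zero locally in total variation.*

*ii) Points $y_n$ at which the quotient is at least $N_n/2$ stay bounded. If $\kappa=\frac12$, they also stay away from $0$, and so $(b,c)\ne(0,0)$.*

*Proof.* Suppose that $\rho_n\to0$ and that $W_n(y)=w_n(x_n+\rho_ny)/M_n$ is bounded by $\max(|y|,1/|y|)^{1/2}$. Estimate (3.1) is invariant under this scaling, and $\eta$ is arbitrary. Hence $\Delta W_n\to0$ locally in total variation, and a subsequence converges to a harmonic function on the punctured plane. The growth bound excludes all nonradial Fourier modes, so the limit is $b+c\log|y|$. This proves i).

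For ii), put $\rho_n=r_n|y_n|$ and $M_n=N_n\omega(y_n)$, and pass to subsequences.

Suppose $|y_n|\to\infty$ and $\rho_n\to0$. The limit above is then nonzero somewhere on the unit circle, and it is bounded by $|y|^{1/2}$. No function $b+c\log|y|$ has both properties. If $\kappa=\frac12$ and $y_n\to0$, the bound $|y|^{-1/2}$ gives the same contradiction.

Finally suppose $\rho_n\ge\rho_0>0$. For differences, $M_n\le2\|w_n\|_\infty\to0$. By (C), $w_n/M_n$ converges to a nonzero Jacobi field bounded by $(|x|/\rho_0)^{1/2}$. This contradicts nondegeneracy. ∎

**Proposition 3.2.** *There are $\delta_*,s_*>0$ such that the following holds, for all small $\epsilon$ in case (b). For $|s|\le s_*$ there is exactly one solution $v_s$ with $\|v_s-v_*\|_{C^1}\le\delta_*$ and $s(v_s)=s$. It depends continuously on $s$. Its level $t(s)$ and area $A(s)=|\{v_s>0\}|$ are analytic for $s\ne0$. In case (a), as $s\to0$,*
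$$|v_s-v_*|\le C\max\big(|s|,|s|^{3/4}|x|^{1/2}\big),\qquad\frac{(v_s-v_*)(|s|^{1/2}y)}s\to1\ \text{ in }C^1_{loc}(\mathbb R^2). \tag{3.2}$$

*Proof.* *Step 1: uniqueness.* Let $w_n=v_n'-v_n$ be a sequence of variations. Let $r_n$ be the least $r$ such that
$$|w_n(x)|\le\max\big(r^2,r^{3/2}|x-x_n|^{1/2}\big)\quad\text{on }\bar\Omega.$$
Then $0<r_n\to0$, equality holds at some point, and $N_n=r_n^2$ for $\kappa=0$.

The functions $w_n(x_n+r_ny)/r_n^2$ have Laplacians bounded by $\epsilon_n$, so a subsequence converges in $C^1_{loc}(\mathbb R^2)$. By Lemma 3.1 the limit is a constant $b$, and $|b|=1$ because the points of equality stay bounded. Thus
$$w_n(x_n)=(b+o(1))r_n^2,\qquad\nabla v_n'(x_n)=\nabla w_n(x_n)=o(r_n).$$
The last inequality of Lemma 2.2 ii) gives $v_n'(x_n)=s(v_n')+o(r_n^2)$. Therefore
$$s(v_n')-s(v_n)=(b+o(1))r_n^2=(1+o(1))\,w_n(x_n). \tag{3.3}$$
So distinct solutions near $v_*$ with the same contrast have distinct critical values. Taking $v_n=v_*$ also proves (3.2).

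*Step 2: continuation of regular solutions.* Let $v$ be a nearby solution with $s(v)\ne0$, and let $\nu$ be the outer normal of its patch. For small $\xi\in C^{1,1/2}(\Gamma_v)$, let $D_\xi$ be the patch bounded by $x+\xi(x)\nu(x)$. Solutions near $v$ correspond to zeros of
$$F(\epsilon,\xi,t)=u_{D_\xi}(x+\xi\nu)-t\in C^{1,1/2}(\Gamma_v).$$
This map is analytic. To see this, pull (1.1) back by a diffeomorphism that is affine in $\xi$ and equals the identity away from $\Gamma_v$. The resulting divergence form equation has $C^{1/2}$ coefficients and a bounded right-hand side, both analytic in the parameters, and Schauder theory [18, Theorem 8.34] applies.

The derivative of $F$ in $(\xi,t)$ is
$$(\dot\xi,\dot t)\mapsto w-|\nabla v|\dot\xi,\qquad w=\epsilon G(\dot\xi\,d\ell)-\dot t.$$
The curve $\Gamma_v$ and the function $|\nabla v|>0$ on it are smooth, and the single layer operator is compact. So this derivative is Fredholm of index one. On its kernel, $w$ is a Jacobi field and determines $(\dot\xi,\dot t)$. The critical point $x_v$ is nondegenerate and lies off $\Gamma_v$. Hence $s$ is analytic in the parameters, with derivative $w(x_v)$.

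We claim that, near $(\epsilon_*,v_*)$, a Jacobi field with $w(x_v)=0$ vanishes. Otherwise take a sequence of counterexamples. Each $w_n$ is harmonic near $x_n$, so $|w_n|/|x-x_n|^{1/2}$ has a maximum at some $z_n\ne x_n$. The choice $r_n=|z_n-x_n|/n$, $\kappa=0$ contradicts Lemma 3.1 ii).

Thus $(F,s)$ has an invertible derivative in $(\xi,t)$. Near $v$, the solutions are analytic functions of $(\epsilon,s)$.

*Step 3: solutions on both sides.* In case (b), the regular solutions $v_*+s$ with small $s\ne0$ persist for small $\epsilon$, by Step 2.

In case (a) we prescribe the value at the origin, as in [9]. Let $X=\{w\in C^{1/2}(\bar\Omega):w(0)=0\}$, normed by the Hölder seminorm, and put $Kw=\epsilon G_0(w\sigma_{v_*})$.

Let $\|w\|\le1$. Summing (3.1) over dyadic annuli shows that the part of $\epsilon w\sigma_{v_*}$ in $B_{R_\eta/2}$ satisfies (2.2) with $\gamma=\frac12$ and $M=C\eta$. The rest satisfies (2.2) with $\gamma=\frac34$. So $K$ is a norm limit of compact operators on $X$. By nondegeneracy $I-K$ is injective, hence invertible.

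For small $\vartheta>0$, $\|w\|\le\vartheta$ and $h\in H(v_*\pm\vartheta^2+w)$, put
$$E(w,h)=\epsilon G_0(h-\chi_{\{v_*>0\}})-Kw.$$
Then $\|E\|=o(\vartheta)$ uniformly. To check this, split the measures by continuous cutoffs.

* The part of $h-\chi_{\{v_*>0\}}$ in $B_{2\vartheta^2}$ contributes $O(\vartheta^3)$.
* For $|x|\ge\vartheta^2$ we have $|w\pm\vartheta^2|\le2\vartheta|x|^{1/2}$. So the remaining parts of both measures in $B_{R_\eta/2}$ contribute at most $C\eta\vartheta$.
* Away from $0$, the difference of the two measures, divided by $\vartheta$, tends weakly to zero. This follows from Lemma 2.1 ii), since $w/\vartheta$ is precompact in $C(\bar\Omega)$. The potentials are bounded in $C^{3/4}$, so they tend to zero in $X$.

The set-valued map $w\mapsto\{(I-K)^{-1}E(w,h)\}$ therefore preserves the ball $\|w\|\le\vartheta$, which is convex and compact in $C(\bar\Omega)$. The map has nonempty convex values and closed graph. At a fixed point $w=\epsilon G_0(h-\chi_{\{v_*>0\}})$, so $v=v_*\pm\vartheta^2+w$ is a solution. By (3.3), $s(v)=\pm(1+o(1))\vartheta^2$.

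*Step 4.* Choose $\delta_*$ so that Steps 1 and 2 apply in the closed $\delta_*$-ball about $v_*$. By compactness and Step 1, there is $s_*$ such that no solution on the boundary of this ball has $|s|\le s_*$. The set of values of $s$ attained in the ball is closed. By Step 2 it is open in $(-s_*,0)$ and in $(0,s_*)$, and by Step 3 it meets both intervals. So it contains $[-s_*,s_*]$. Continuity follows from compactness and uniqueness. ∎

We come to the main result.

**Theorem 3.3.** *Let $\alpha>\beta\ge0$, and let $v_*$ be a nondegenerate pinched solution with level $t_*$ and area $A_*$. Then the solutions near $v_*$ form the arc $v_s$, and*
$$t_*-t(s)+i\big(A(s)-A_*\big)=s\,e^{\Theta(s)},\qquad\Theta(s)=(2i+o(1))\sqrt{\log(1/|s|)}\quad(s\to0), \tag{3.4}$$
*where $\Theta$ is continuous for small $s\neq0$. Moreover:*

*i) For all large integers $j$ there are numbers*
$$s_j^\pm=\pm\exp\big(-(1+o(1))\pi^2j^2/4\big)$$
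*whose patches have analytic boundary and area exactly $A_*$.*

*ii) In every neighbourhood of $v_*$, the steady patches of area $A_*$ have infinitely many different energies.*

*Proof.* *Step 1: reduction to circular means.* Put $w_s=v_s-v_*$. Let $p(r)$ be its mean on $|x|=r$, and let $q=rp'$. Apply Lemma 3.1 with $\kappa=\frac12$ along any sequence $(r_n,s_n)\to(0,0)$. The rescaled Laplacians tend to zero, so $q/N_n$ has vanishing variation on $[r_n,2r_n]$. It follows that $(p,q)(r_n)/N_n\to(b,c)\ne(0,0)$ along a subsequence. Consequently, as $(r,s)\to(0,0)$,
$$|w_s(x)|\le C(|p|+|q|)\,\omega(x/r),\qquad\max_{|x|=r}|w_s-p|=o(|p|+|q|), \tag{3.5}$$
with $p,q$ evaluated at $r$. In particular $(p,q)\neq(0,0)$.

Let $\mathcal J$ be the space of Jacobi fields of $v_*$ that are $O(|x|^{-1/2})$. The same argument proves (3.5) uniformly for the members of $\mathcal J$.

*Step 2: an oscillator.* Let $r\ge|s|^{1/2}$ and $L=\log(1/r)$. By (3.2), $|w_s|\le Cr^2$ on $|x|=r$. By (2.7),
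$$\frac{v_*(re^{i\theta})}{|a(r)|r^2}-\cos(2\theta+\arg a(r))\to0\quad\text{in }C^1(d\theta).$$
The cosine has four zeros, each with slope $\pm2$. So for a constant $m=O(r^2)$, the angular measure of $\{v_*+m>0\}$ minus that of $\{v_*>0\}$ is $(2+o(1))m/(|a|r^2)$.

Take for $m$ the minimum and then the maximum of $w_s$ on the circle. Using (3.5) and $|a|\sim\epsilon L/2\pi$, we obtain for a.e. $r$
$$rq'=-\frac{\epsilon r^2}{2\pi}\int_0^{2\pi}\big(\chi_{\{v_s>0\}}-\chi_{\{v_*>0\}}\big)d\theta=-\frac2L\Big(p+o(|p|+|q|)\Big). \tag{3.6}$$
The contrast has cancelled, and this is why the rate is universal.

Introduce the Prüfer variable $Z=kp-iq$, where $k=\sqrt{2/L}$. Since $rk'=k/(2L)$ and $k(|p|+|q|)\le2|Z|$, equation (3.6) gives
$$rZ'=(i+o(1))\,kZ.$$
At $r=|s|^{1/2}$ we have $p/s\to1$ and $q/s\to0$ by (3.2). There $Z/s$ has positive real part, and its principal logarithm is $O(\log L)$.

Fix a small $\rho$ and continue this logarithm up to $r=\rho$. Since
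$$\int_{|s|^{1/2}}^\rho k\,\frac{dr}r=2\sqrt{\log(1/|s|)}+O(1),$$
we find
$$Z(\rho)=s\exp\Big((2i+o(1))\sqrt{\log(1/|s|)}\Big), \tag{3.7}$$
with an exponent that is continuous in $s$.

*Step 3: passage to the wall.* By (3.5) and (C), along every sequence $s\to0$ a subsequence of $w_s/|Z(\rho)|$ converges to a member of $\mathcal J$. The normalized pairs $(p,q)(\rho)$ converge too, because (3.6) makes them uniformly Lipschitz on $[\rho/2,\rho]$.

The linear map $\mathcal J\to\mathbb R^2$, $W\mapsto(p,q)(\rho)$, is injective by (3.5). It is surjective because every direction recurs in (3.7). Let $W_1,W_2$ correspond to $(1,0)$ and $(0,1)$, and let $T_\rho$ be the matrix with columns
$$\Big(W_j|_{\partial\Omega},\ \frac1{2\pi}\int_{\partial\Omega}\partial_\nu W_j\,d\ell\Big),\qquad j=1,2.$$
The field $W_1\nabla W_2-W_2\nabla W_1$ is divergence free off the origin. If $\psi$ is a smooth function equal to $0$ in $B_1$ and to $1$ outside $B_2$, it follows that
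$$2\pi\det T_\rho=\int\nabla\big[\psi(x/\rho)\big]\cdot(W_1\nabla W_2-W_2\nabla W_1)\,dx.$$
As $\rho\to0$, Lemma 3.1 gives $W_1(\rho y)\to1$ and $W_2(\rho y)\to\log|y|$ locally uniformly. By Caccioppoli's inequality they also converge weakly in $H^1_{loc}$. The integral therefore tends to $2\pi$, and we fix $\rho$ with $\det T_\rho>0$.

The boundary value of $w_s$ is $t_*-t(s)$, and its flux is $-\epsilon(A(s)-A_*)$. Hence
$$\Big(t_*-t(s),\,-\frac\epsilon{2\pi}(A(s)-A_*)\Big)=T_\rho\big(p(\rho),q(\rho)\big)+o(|Z(\rho)|).$$
Up to a relative error $o(1)$, the left side of (3.4) is thus the image of $Z(\rho)$ under a fixed orientation preserving real linear map. Such a map changes a continuous logarithm by a bounded amount. So (3.7) implies (3.4). Solving $\operatorname{Im}\Theta(s)=j\pi$ proves i).

*Step 4: the energies.* The curve $s\mapsto(t(s),A(s))$ is injective near $0$. Otherwise there are differences $w_n=v_n'-v_n$ with zero boundary value and zero flux. Normalize them as in Lemma 3.1, with $\kappa=\frac12$ and a fixed small radius. By part ii) of that lemma, the nearly extremal points stay away from the origin. So (C) gives a nonzero member of $\mathcal J$ with zero boundary value and zero flux. This contradicts $\det T_\rho\ne0$.

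The identity
$$\Psi(D')-\Psi(D)=\epsilon\int_\Omega(\chi_{D'}-\chi_D)(u_{D'}+u_D)\,dx$$
shows that $d\Psi=2\epsilon\,t\,dA$ along the arc, for $s\ne0$. By analyticity, the positive zeros of $A-A_*$ form a sequence decreasing to $0$. Between two consecutive zeros, the curve and a segment of the line $A=A_*$ bound a Jordan domain. Its area is $|\int t\,dA|$, which is therefore positive. So consecutive energies differ. Since they converge, they take infinitely many values. ∎

**Remark 3.1.** Let $D_*$ be the pinched patch. By ii), no inequality $|\Psi(D)-\Psi(D_*)|^\gamma\le C\,\mathcal R(D)$ with $\gamma>0$ holds for all sets of area $A_*$ near $D_*$, if the residual $\mathcal R$ vanishes on steady patches.

We close the section with a test for nondegeneracy.

**Lemma 3.4.** *There is an absolute constant $c_1>0$ with the following property. Let $v$ be pinched at $0$ and satisfy the hypotheses of Lemma 2.2 iii) in $B_R\subset\Omega$. Suppose $|\nabla v|\ge m$ on $\Gamma_v\setminus B_{R/2}$, where $0<m\le\lambda R$. If $\epsilon t\le c_1m^2$, then $v$ is nondegenerate.*

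*Proof.* Let $w=O(|x|^{1/2})$ be a Jacobi field, and put
$$M=\sup\frac{|w(x)|}{\min(1,|x|/R)^{1/2}},\qquad M'=\frac{\epsilon t}{m^2}M.$$
Write $\epsilon w\sigma_v=\mu_1+\mu_2$, the parts inside and outside $B_{R/2}$. The origin is removable for bounded harmonic functions, so $w=G_0\mu_1+G_0\mu_2$. By (2.3), $|G\mu_2|\le M'$, and this potential is harmonic in $B_{R/2}$.

By Lemmas 2.1 and 2.2, $\mu_1$ satisfies (2.2) with $\gamma=\frac12$ and constant $C\epsilon M/(\lambda R^{1/2})$. Since $v\ge-t$, estimate (2.5) gives $t\ge\lambda R^2/2$, so $\epsilon M/\lambda\le2M'$. On $B_R\times B_R$ write $G=G_{B_R}+g$, where $g\ge0$ is harmonic in each variable. The potential $G_{B_R}\mu_1$ is bounded by $CM'$, and its $C^{1/2}$ seminorm is at most $CM'R^{-1/2}$.

The set $\Gamma_v$ meets every circle in $B_R$ centred at $0$. Hence
$$\int_{\Gamma_v\cap B_{R/2}}|\nabla v|\,d\ell\ge\lambda R^2/16.$$
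By (2.3) and Harnack's inequality, $g\le Ct/(\lambda R^2)$ on $B_R\times B_{R/2}$. So the contribution of $g$ to $G\mu_1$ is harmonic in $B_R$ and bounded by $CM'$.

The maximum principle and interior gradient estimates now give $|w|\le CM'\min(1,|x|/R)^{1/2}$. Thus $M\le Cc_1M$, and $w=0$ if $c_1$ is small. ∎

## 4. Low Contrast Regime

In this section $\beta>0$ is fixed and $\epsilon$ is small. Every solution satisfies
$$\|v-(\phi_0-t)\|_{C^1}\le C\epsilon. \tag{4.1}$$

**Theorem 4.1.** *Suppose $\phi_0$ has a nondegenerate saddle that is the only critical point on its level $c$. Then for every small $\epsilon>0$ there is a nondegenerate pinched patch, whose area $A_\epsilon$ tends to $|\{\phi_0>c\}|$ as $\epsilon\to0$. In particular, infinitely many steady patches with analytic boundary have area $A_\epsilon$.*

*Proof.* Take the solution with $s=0$ in case (b) of Proposition 3.2. It is pinched by Lemma 2.2 iii). The numbers $R,\lambda,m$ in Lemma 3.4 can be chosen independently of $\epsilon$, and $t$ is bounded. So the solution is nondegenerate for small $\epsilon$, and Theorem 3.3 applies. The limit of $A_\epsilon$ follows from (4.1). ∎

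**Theorem 4.2.** *Suppose the critical points of $\phi_0$ are nondegenerate and have distinct values. There is $\epsilon_0=\epsilon_0(\Omega,\beta)>0$ such that, for $0<\epsilon\le\epsilon_0$:*

*i) The steady patches of all areas form a single curve, homeomorphic to $\mathbb R$. It has a spiral (3.4) for each saddle of $\phi_0$. Each area occurs at most countably many times.*

*ii) For every $A\in(0,|\Omega|)$ and every initial set of area $A$, the whole sequence (1.3) converges in measure to a steady patch.*

*Proof.* *Step 1: critical levels.* Let $\ell_1<\dots<\ell_J$ be the critical values. Proposition 3.2 gives arcs $\mathcal C_1,\dots,\mathcal C_J$. We take a common $s_*$, small compared with $\delta_*$, $\ell_1$ and the gaps between the $\ell_j$. By (4.1), $t=\ell_j-s+O(\epsilon)$ on $\mathcal C_j$. Moreover $\mathcal C_j$ contains every solution with $|t-\ell_j|\le s_*/2$.

*Step 2: other levels.* Let $t>0$ satisfy $|t-\ell_j|\ge s_*/4$ for all $j$. Let $u$ belong to
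$$\mathcal U=\{\phi_0+\epsilon Gh:0\le h\le1\},$$
which is compact in $C(\bar\Omega)$. By Hopf's lemma $\nabla\phi_0\neq0$ on $\partial\Omega$. So $|\nabla u|$ has a uniform positive lower bound where $|u-t|\le s_*/8$. The argument of Lemma 2.1, after a $C^1$ extension across $\partial\Omega$, gives
$$\|G\chi_{\{|u-t|\le m\}}\|_\infty\le Cm\qquad\text{for all }m>0.$$
Thus $(u,t)\mapsto\phi_0+\epsilon G\chi_{\{u>t\}}$ has Lipschitz constant $C\epsilon$ in the supremum norm. For each such $t$ it has exactly one fixed point $u_t$, and $\|u_t-u_{t'}\|_\infty\le\frac12|t-t'|$. So $u_t-t$ decreases strictly with $t$, and so does the area while it is positive.

*Step 3: gluing.* Every solution now has a neighbourhood in the solution set that is an open arc. The pieces from Steps 1 and 2 overlap in a chain. Hence the solution set is a connected noncompact one-dimensional manifold, that is, a line. The solutions with empty patch are $\phi_0-t$ for $t\ge\ell_J$. They form a closed half-line, which we remove.

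On each remaining half of each $\mathcal C_j$ the area is analytic. It is not constant, since that half overlaps a piece from Step 2. So each area occurs at most countably often. Together with Theorem 4.1, this proves i).

*Step 4: the algorithm.* Put $u_n=u_{D_n}$. Its level sets are null because $\beta>0$, so (1.3) is well defined. Since $D_{n+1}$ maximizes $\int_Du_n$ among sets of area $A$,
$$\Psi(D_{n+1})-\Psi(D_n)\ge\|\nabla(u_{n+1}-u_n)\|_{L^2}^2.$$
Thus $u_{n+1}-u_n\to0$ in $H_0^1$. The sequence is precompact in $C^1$, so its set of limit points is connected.

Suppose $u_n\to u$ and $t_n\to t$ along a subsequence. The level sets of $u$ are null, so $\chi_{D_{n+1}}\to\chi_{\{u>t\}}$ a.e. along it. Hence $u$ is the stream function of a steady patch of area $A$. By i), the connected set of limit points is countable, so it is a single point. ∎

**Remark 4.1.** The hypothesis of Theorem 4.2 holds for an open dense set of smooth domains. Openness is clear. For density, start from an analytic domain, continue $\phi_0$ across the boundary, add a small linear function $b\cdot x$, and take the new zero level as the boundary. By Sard's theorem, the result is a Morse function for almost every $b$. A further change of $b$ separates the critical values, since their gradients with respect to $b$ are the distinct critical points. Under this hypothesis a saddle exists whenever $\Omega$ has a hole or $\phi_0$ has two local maxima, because the number of maxima minus the number of saddles is the Euler characteristic of $\Omega$.

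## 5. High Contrast Regime

We now allow arbitrary $\alpha>\beta\ge0$. This includes the classical case $\beta=0$ of a patch in irrotational fluid.

### 5.1. An explicit dumbbell

For $d>0$, Neumann's oval is
$$\Omega_d=\Big\{re^{i\theta}:\ r^2<2\big(\sqrt{1+d^2}+\cos2\theta\big)\Big\}.$$
It is star-shaped with analytic boundary. For small $d$ it resembles two unit discs joined by a waist of width about $2d$.

**Theorem 5.1.** *There is an absolute constant $d_0>0$ such that, for $0<d\le d_0$ and all $\alpha>\beta\ge0$, the domain $\Omega_d$ carries a nondegenerate pinched patch. Hence, for some area, $\Omega_d$ carries infinitely many steady patches with analytic boundary and infinitely many different energies.*

*Proof.* Dividing by $\alpha$, we may take $\alpha=1$, so that $0<\epsilon\le1$.

*Step 1: the torsion function.* On $\partial\Omega_d$ we have $z^2+d^2=(r^2/2+i\sin2\theta)^2$. The closure of $\Omega_d$ avoids the slits $\{iy:|y|\ge d\}$. Therefore $\tau=G1$ is given, with the principal root, by
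$$\tau=\tfrac12\operatorname{Re}\sqrt{z^2+d^2}-\tfrac14|z|^2,\qquad2\,\partial\tau=\frac z{\sqrt{z^2+d^2}}-\bar z.$$
In particular $\tau(0)=d/2$. Put $S=\{\tau<d\}$. For small $d$,
$$|\nabla\tau|\ge c\min(1,|z|/d)\quad\text{on }S. \tag{5.1}$$
For $|z|\le1/4$ this follows from the formula for $\partial\tau$. Elsewhere it follows from the $C^1$ convergence of $\tau$ to $\frac14(1-|z\mp1|^2)$.

By (2.3) and the coarea formula, $G(|\nabla\tau|^2\chi_S)\le d^2/2$. Treating $B_d$ separately, we obtain $G\chi_S\le Cd^2\log(1/d)$.

Where $\tau\ge d/8$ we have $|z^2+d^2|\ge d^2/16$, and hence $|\nabla\tau|\le C$. So $\{\tau\ge d/4\}$ lies at distance at least $cd$ from $\partial\Omega_d$. For $0\le g\le\chi_S$, interior estimates give
$$0\le Gg\le Cd^2\log\tfrac1d\ \text{ in }\Omega_d,\qquad|\nabla Gg|\le Cd\log\tfrac1d\ \text{ on }\{\tau\ge d/4\}. \tag{5.2}$$

*Step 2: a symmetric solution.* We use the symmetric fixed point device of [9]. Consider the functions $g$ with $0\le g\le\chi_S$ and $g(-z)=g(z)$. They form a weakly compact convex subset of $L^2$. Put
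$$v_g=\tau-d/2-\epsilon G_0g.$$
By (5.2), $v_g>0$ outside $S$. So the map $g\mapsto\{1-h:h\in H(v_g),\ h\text{ even}\}$ preserves this set. It has nonempty convex values and closed graph.

A fixed point gives an even solution $v$ of (2.1) with
$$v(0)=0,\qquad\nabla v(0)=0,\qquad0<t\le d/2,\qquad\Gamma_v\subset\{d/4\le\tau<d\}.$$

*Step 3: the pinch.* Let $R=\vartheta d$ and $a_0=1/(4d)$, so that $\lambda\ge1/(8d)$. By the formula for $\partial\tau$ and (5.2), condition (2.4) holds with
$$\delta=C\big(\vartheta^2/d+\vartheta^{-1}\log(1/d)\big).$$
Fix $\vartheta$ small, and then take $d$ small. Then $\delta\le c_0\lambda$. By (5.1) and (5.2), $|\nabla v|\ge m$ on $\Gamma_v\setminus B_{R/2}$, where $m=c\vartheta\le\lambda R$. So $v$ is pinched by Lemma 2.2. Finally, $\epsilon t\le d/2\le c_1m^2$ for small $d$. Lemma 3.4 and Theorem 3.3 complete the proof. ∎

### 5.2. Arbitrary pinched patches

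Nondegeneracy can always be obtained by moving the wall.

**Theorem 5.2.** *Let $v$ be any pinched solution. For all small $t'>0$, it is a nondegenerate pinched solution in the component $\Omega'$ of $\{v>-t'\}$ that contains the pinch. Hence Theorem 3.3 applies in $\Omega'$.*

*Proof.* Place the pinch at $0$. By (2.7) and compactness, $v$ has no small nonzero critical values, so $\Omega'$ is smooth. Choose $R$ with $2|a(R)|R^2=t'$. By (2.7), $B_R\subset\Omega'$, and Lemma 2.2 iii) applies with $a_0=a(R)$ and $\lambda\sim|a(R)|$.

Near $0$ we have $|\nabla v|\sim\frac\epsilon\pi|x|\log(1/|x|)$. On the rest of $\Gamma_v$ the gradient is bounded below. We may therefore take $m=\lambda R/2$. Then $\epsilon t'/m^2=O(1/\lambda)\to0$, and Lemma 3.4 applies. ∎

## 6. Conclusions

At a nondegenerate pinch, the curve of steady patches changes topology only after infinitely many turns. The cause is the logarithmic growth of the strain at the cross. It reduces the difference of two solutions to the oscillator (3.6), whose leading coefficient contains no parameter of the problem. As a result, a dumbbell can carry infinitely many steady configurations in one rearrangement class, at any contrast. These are critical points of (1.2); we do not claim that they are local maximizers or stable flows.

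For generic domains at low contrast, the steady patches of each area still form a countable set. This gives convergence of the rearrangement algorithm for every area, including those at which the Łojasiewicz inequality fails.

Three questions remain. We have not shown that pinched patches are nondegenerate in a generic domain at high contrast. We have not proved convergence of (1.3) in that regime. Finally, the rotating and translating patches of [13] lie outside our setting, although the local nature of (3.6) suggests that they obey the same law.
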